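# Treatment Coding and Allocation Determine the Consistency of the Gaussian-Process-Based Partially Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gaussian-process-based partially linear model estimates heterogeneous treatment effects with kernels tuned by marginal likelihood. It represents each treatment arm by a number and gives both arms the same noise variance. We ask whether these numbers matter asymptotically when the true variances differ, and we give an exact criterion for randomized trials. The tuned estimator is consistent for every variance ratio and every adequate list of candidate kernels if and only if the noisier arm receives at least half of the units and its code is no larger in absolute value than the other code. Under these conditions, it satisfies an oracle inequality that allows arbitrarily rough candidates. In a balanced trial with the usual 0/1 coding, swapping the labels can therefore turn an inconsistent posterior into a consistent one. If the noisier arm is unknown, the only safe design is equal allocation with symmetric codes.

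## 1 Introduction

A conditional average treatment effect (CATE) averages over individuals with the same features. These individuals may still respond differently to treatment, in which case the two arms of a trial usually have different outcome variances.

Horii and Chikahara (2024) estimate the CATE by placing independent Gaussian process priors on $\theta$ and $f$ in the model $Y=\theta(X)T+f(X)+\varepsilon$. They select the kernels and a single noise variance by marginal likelihood. Their consistency theorem concerns a correctly specified hierarchical model, and they note that it does not cover this selection step.

Their prior also treats the arms asymmetrically. With $T\in\{0,1\}$, one arm has mean $f$ and the other has mean $f+\theta$. Recoding $T$ leaves the set of regression functions unchanged, so one might expect its influence to vanish in large samples. **Can the numbers assigned to the arms decide whether the CATE is learned at all?**

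We show that they can, and we identify the designs that are protected (Table 1). A rough kernel can imitate unequal noise in two ways: it gives more prior variance to the arm with the larger absolute code, and it leaves more posterior variance in the arm with fewer observations. Our key step is a determinant inequality showing that, if neither mechanism favors the noisier arm, no pair of kernels can profit from the unequal variances.

**Table 1:** Worst-case behavior of the tuned estimator. The noisier arm has code $t_H$ and allocation probability $p$. The other arm has code $t_L$.

| | $p\ge 1/2$ | $p<1/2$ |
|---|---|---|
| $\lvert t_H\rvert\le\lvert t_L\rvert$ | Consistent for every variance ratio | Inconsistent for large ratios |
| $\lvert t_H\rvert>\lvert t_L\rvert$ | Inconsistent for every ratio above one | Inconsistent for every ratio above one |

**Our contributions** are the following:

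- We prove an oracle inequality for the designs in the upper left cell. It holds for arbitrary bounded continuous kernels, although the likelihood is misspecified (Theorem 1).
- We construct a counterexample for every other design (Theorem 2).
- We show that the failure under 0/1 coding occurs with ordinary grids of radial basis function (RBF) or Matérn kernels, for every effect below an explicit threshold (Theorem 3).

## 2 Preliminaries

### 2.1 Problem Setup

We observe $n$ independent copies $\mathcal D_n$ of $(X,T,Y)$ from a randomized trial, with $X\in[0,1]^d$. Call the arms $H$ and $L$, so that their conditional outcome variances satisfy $\sigma_H^2\ge\sigma_L^2>0$. Either may be the treated arm. The analyst chooses distinct codes $t_H,t_L\in\mathbb R$, and $T=t_H$ with probability $p\in(0,1)$, independently of $X$. The pooled variance is

$$\bar\sigma^2=p\sigma_H^2+(1-p)\sigma_L^2 .$$

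For example, suppose that the individual effect is $Y^{(1)}-Y^{(0)}=\mathrm{CATE}(X)+U$, with $U$ independent of $(X,Y^{(0)})$. Then $H$ is the treated arm and $\sigma_H^2-\sigma_L^2=\operatorname{Var}U$.

### 2.2 Partially Linear Model

For any coding, the outcome can be written as

$$Y=\mu_0(Z)+\varepsilon,\qquad Z=(X,T),\qquad \mu_0(x,t)=\theta_0(x)t+f_0(x),$$

where $\mathbb E[\varepsilon\mid Z]=0$. The CATE equals $\theta_0$ times the difference between the treated and control codes. We measure errors by

$$\operatorname{err}(g)=\int\min(|g|,1)\,dP,$$

where $P$ is the law of $Z$. This loss metrizes convergence in probability at a new individual.

## 3 Model Under Study

### 3.1 Priors

A *candidate* $\eta=(s,k_\theta,k_f)$ specifies independent priors $\theta\sim\mathcal{GP}(0,k_\theta)$ and $f\sim\mathcal{GP}(0,k_f)$, together with noise $\mathcal N(0,s)$. The regression function then has covariance

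$$\kappa(z,z')=tt'k_\theta(x,x')+k_f(x,x').$$

Let $\mathbb H$ be the reproducing kernel Hilbert space (RKHS) of $\kappa$, and let $e_1\ge e_2\ge\cdots$ be its eigenvalues in $L_2(P)$.

### 3.2 Posterior

Write $y=(Y_i)_i$, $K=(\kappa(Z_i,Z_j))_{i,j}$, $\Sigma=sI+K$ and $Q=\Sigma^{-1}$. The posterior of $\theta$ is Gaussian, with mean

$$\hat\theta_\eta(x)=\sum_i k_\theta(x,X_i)\,T_i\,(Qy)_i .$$

### 3.3 Selecting the Hyperparameters

A *dictionary* $\Omega_n$ is a deterministic finite list of candidates, such as a hyperparameter grid. Maximizing the marginal likelihood gives

$$\hat\eta\in\arg\min_{\eta\in\Omega_n}\{\log\det\Sigma+y^\top Qy\}.$$

We write $\hat\theta=\hat\theta_{\hat\eta}$, and $\Pi(\cdot\mid\mathcal D_n)$ for the posterior under $\hat\eta$.

## 4 Theoretical Analysis

We make four assumptions throughout.

- **(F) (Features)** The density of $X$ is bounded above and away from zero on $[0,1]^d$.
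- **(T) (True functions)** The functions $\theta_0$ and $f_0$ are continuous.
- **(N) (Noise)** Given $Z$, the noise is Gaussian, with variance $\sigma_H^2$ or $\sigma_L^2$ according to the arm.
- **(B) (Bounded candidates)** For a constant $A$, every candidate has $s\in[1/A,A]$ and continuous kernels with $k_\theta(x,x),k_f(x,x)\le A$.

Our benchmark is

$$\delta_n^2=\frac{\log(2|\Omega_n|)}{n}+\min_{\eta\in\Omega_n}\Big[(s-\bar\sigma^2)^2+\frac1n\sum_j\log(1+ne_j)+\inf_{g\in\mathbb H}\Big\{\frac{\|g\|_{\mathbb H}^2}{n}+\|g-\mu_0\|_{L_2(P)}^2\Big\}\Big].$$

The last two terms are the usual complexity and approximation terms of Gaussian process regression (Seeger, Kakade, and Foster 2008).

Call a dictionary *adequate* if $\delta_n\to0$. For instance, it suffices that $\log|\Omega_n|=o(n)$ and that $\Omega_n$ contains one fixed pair of RBF or Matérn kernels with $s\to\bar\sigma^2$. The other candidates need only satisfy (B).

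**Theorem 1.** *Suppose that $|t_H|\le|t_L|$ and $p\ge1/2$. Then, for all $\sigma_H\ge\sigma_L$ and every dictionary,*

$$\operatorname{err}(\hat\theta-\theta_0)=O_P(\delta_n).$$

*If moreover $|t_H|<|t_L|$ and $\sigma_H>\sigma_L$, then $\int\operatorname{err}(\theta-\theta_0)\,d\Pi(\theta\mid\mathcal D_n)=O_P(\delta_n)$.*

*Proof sketch.* We factor $\det\Sigma$ by conditioning arm $H$ on arm $L$. The condition on the codes lets us compare the two factors using a common kernel. The condition on $p$ then gives the comparison the right sign, because entropy per observation decreases with sample size. As a result, the selected $Q$ is close to $I/\bar\sigma^2$. Its off-diagonal entries control the spectrum of $\kappa$, and hence the error at new points. Appendix B gives the full proof. ∎

As an example, let $\theta_0,f_0$ have Sobolev smoothness $\beta>d/2$. Matérn kernels of order $\beta-d/2$ and amplitude $a\asymp n^{-d/(2\beta+d)}$ have $e_j\lesssim aj^{-2\beta/d}$ and $\|\mu_0\|_{\mathbb H}^2\lesssim1/a$. Any polynomial-size dictionary containing them, with $s-\bar\sigma^2=O(n^{-1/2})$, thus attains the usual minimax rate $n^{-\beta/(2\beta+d)}$.

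Both design conditions are necessary.

**Theorem 2.** *Let $X$ be uniform, and suppose that either*

*(a) $|t_H|>|t_L|$ and $\sigma_H>\sigma_L$, or*

*(b) $p<1/2$ and $\sigma_H/\sigma_L$ exceeds a constant depending only on $p,t_H,t_L$.*

*Then there are $b\in(0,1)$ and an adequate dictionary with two candidates such that, for $\theta_0\equiv b$ and $f_0\equiv0$, we have $\operatorname{err}(\hat\theta-\theta_0)\ge b/3$ with probability tending to one.*

*Proof sketch.* In (a), an RBF kernel with a very short length scale supplies extra variance proportional to $T^2$. In (b), a kernel of rank $n/2$ has fewer features than arm $L$ has observations, but more than arm $H$ has. Each of these kernels beats a smooth candidate. Appendix C gives the details. ∎

Call a design *safe* for given variances if $\hat\theta$ is consistent for all distributions satisfying (F), (T) and (N) with those variances, and for all adequate dictionaries. Theorems 1 and 2 give the following criterion.

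**Corollary.**

1. *A design is safe for all $\sigma_H\ge\sigma_L$ if and only if $|t_H|\le|t_L|$ and $p\ge1/2$.*
2. *A balanced trial with 0/1 coding is safe if and only if the arm coded 1 has variance at most that of the arm coded 0.*
3. *A design is safe for all variance pairs, in either order, if and only if it has equal allocation and codes $\pm t$.*

The dictionaries in Theorem 2 are chosen adversarially. The next result covers ordinary grids. Let $k$ be an RBF or Matérn kernel with $k(0)=1$.

- **(G) (Grid)** We have $\log|\Omega_n|=o(n)$, and every candidate has $k_\theta(x,x')=a\,k(\lambda(x-x'))$. Some sequence of candidates has a fixed RBF or Matérn kernel $k_f$, with $s\to\sigma_L^2$, $a\to\sigma_H^2-\sigma_L^2$ and $\lambda^d/n\to\infty$.

Let $\mathcal I$ be the mutual information between $T$ and $\varepsilon$. It is positive whenever $\sigma_H>\sigma_L$.

**Theorem 3.** *Suppose that $(t_L,t_H)=(0,1)$, that (G) holds, and that*

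$$\mathbb E\,\theta_0(X)^2<2V\mathcal I,\qquad V=\frac{\sigma_H^2}{p}+\frac{\sigma_L^2}{1-p}.$$

*Then there is $c>0$ such that, with probability tending to one,*

$$\Pi\big(\operatorname{err}(\theta-\theta_0)\le c\mid\mathcal D_n\big)\le e^{-cn}.$$

*If $\theta_0\not\equiv0$, then also $\operatorname{err}(\hat\theta-\theta_0)\ge c$ with probability tending to one.*

*Proof sketch.* Under the working model with $\theta\approx\theta_0$, the residual $Y-\mu_0(Z)$ is nearly independent of $T$, whatever $f$ and $s$ are. This costs $n\mathcal I$ in log likelihood. The candidate in (G) costs only $n\,\mathbb E\theta_0^2/(2V)$. A deconvolution argument handles the posterior mean. Appendix D gives the full proof. ∎

## 5 Related Work

### 5.1 Bayesian Approaches

Hahn, Murray, and Carvalho (2020) observe that independent priors on the baseline and the effect are not invariant to treatment coding, and they propose learning the codes. Our results show that, for tuned Gaussian process priors, this dependence can persist in the limit. Arm-specific noise variances, as in Uehara (2026), remove the misspecification studied here.

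For correctly specified models, van der Vaart and van Zanten (2009) and Rousseau and Szabó (2017) derive rates with learned hyperparameters. Under misspecification, Kleijn and van der Vaart (2006) obtain contraction from entropy conditions. Theorem 1 instead allows candidates with order $n$ effective parameters. Theorem 2 shows that no argument ignoring coding and allocation can cover this generality.

The closest precedent for our negative results is Grünwald and van Ommen (2017). Their simulations show that heteroskedastic noise can drive Bayesian linear regression toward overly complex models. The idea that a mixture can win by imitating the noise is theirs, and it builds on Grünwald and Langford (2007). Our contribution is an exact design criterion that rules this out.

### 5.2 Non-Bayesian Approaches

The allocation condition has a classical counterpart. The pooled two-sample $t$-test is asymptotically conservative when the larger group has the larger variance (Scheffé 1959, Chapter 10). Symmetric codes appear in the modified covariate method of Tian et al. (2014). In our setting, these choices determine the consistency of the point estimate itself.

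## 6 Worked Example

This section is a calculation, and we report no simulations. Take the functions from Setup A of Horii and Chikahara (2024), where $X$ is uniform on $[0,1]^6$ and $\theta_0(x)=(x_1+x_2)/2$. Randomize with $p=1/2$, and add independent $\mathcal N(0,1)$ deviations to the individual effects. Then $\sigma_L^2=1$, $\sigma_H^2=2$ and $V=6$. The amplitude required by (G) is one, as in their kernels.

The probabilities that $|\varepsilon|$ falls in four intervals are as follows.

| Arm | $[0,1)$ | $[1,2)$ | $[2,3)$ | $[3,\infty)$ |
|---|---|---|---|---|
| Control | 0.682689 | 0.271810 | 0.042800 | 0.002700 |
| Treated | 0.520500 | 0.322201 | 0.123404 | 0.033895 |

By data processing, $\mathcal I>0.0246$. Hence $2V\mathcal I>0.295>7/24=\mathbb E\theta_0^2$.

For any adequate grid satisfying (G), Theorem 3 shows that the posterior and its mean are inconsistent. If we code the treated arm as 0 and the control arm as 1, Theorem 1 shows that both are consistent, using the same data and the same grid.

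Assumption (G) lets the grid grow and discretizes $s$. The published algorithm optimizes $s$ by gradient steps and stops its grid at $\lambda^2=10^3$. At that value, the off-diagonal entries in a row of the RBF Gram matrix have expected sum at most $n(\pi/10^3)^3\approx3.1\times10^{-8}n$. The published grid thus already contains nearly diagonal kernels for samples of up to about a million.

## 7 Conclusion

We characterized the two-arm designs for which the tuned model is consistent under every variance ratio. The usual coding is unsafe in the natural case where treatment adds outcome variability. In a balanced trial, replacing $T$ by $T-1/2$ restores consistency of the estimate at no computational cost.

Two refinements remain open when $p<1/2$ and $|t_H|\le|t_L|$. One is the smallest variance ratio at which consistency fails. The other is the allocation threshold for dictionaries restricted to RBF or Matérn kernels.

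## Appendix A: Notation and Standard Tools

Constants $c,C>0$ do not depend on $n$ or on the candidate, and $u\ge1$ is a deviation parameter. Inside the Euclidean norm $|\cdot|$, a function stands for its vector of sample values. Write $y=\mu+\varepsilon$, and let $D$ be the diagonal covariance matrix of $\varepsilon$ given the $Z_i$. The principal submatrices of $\Sigma$ on the two arms are $\Sigma_H$ and $\Sigma_L$.

**Ridge identity.** For $v\in\mathbb R^n$,

$$v^\top Qv=\min_{g\in\mathbb H}\{\|g\|_{\mathbb H}^2+|v-g|^2/s\}.\tag{1}$$

The minimizer is the posterior mean computed from data $v$.

**Information bound.** Jensen's inequality in feature space gives

$$\mathbb E\log\det(I+K/s)\le\sum_j\log(1+ne_j/s).\tag{2}$$

**Hanson–Wright inequality** (Rudelson and Vershynin 2013). If a symmetric matrix $B$ depends only on the $Z_i$, then with probability at least $1-2e^{-u}$,

$$|\varepsilon^\top B\varepsilon-\operatorname{tr}(BD)|\le C(\|B\|_F\sqrt u+\|B\|u).\tag{3}$$

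For $B\succeq0$, this implies $\varepsilon^\top B\varepsilon\le C(\operatorname{tr}B+\|B\|u)$.

**Modified log-Sobolev inequality** (Boucheron, Lugosi, and Massart 2013, Theorem 6.6). Let $W$ be a function of independent variables, and let $W_i$ be any function that omits the $i$th variable. Put $\phi(x)=e^x-x-1$ and $\operatorname{Ent}(\xi)=\mathbb E\xi\log\xi-\mathbb E\xi\log\mathbb E\xi$. Then

$$\operatorname{Ent}(e^{\tau W})\le\sum_i\mathbb E\big[e^{\tau W}\phi(-\tau(W-W_i))\big],\qquad\tau\in\mathbb R.\tag{4}$$

## Appendix B: Proof of Theorem 1

Rescale the outcome so that $\bar\sigma^2=1$, and put $\Delta=\sigma_H^2-\sigma_L^2$. Thus $\sigma_L^2+p\Delta=1$. The four lemmas below concern a fixed candidate. Define

$$J(B)=\log\det B+\operatorname{tr}(B^{-1}-I),\qquad\mathcal J=\mathbb EJ(\Sigma).$$

Since $w-1-\log w\ge c(w-1)^2$ on $(0,A]$,

$$\|B^{-1}-I\|_F^2\le CJ(B)\quad\text{whenever }B\succeq I/A.\tag{5}$$

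**Lemma 1.** *Let $W$ be $J(\Sigma)$, $\log\det\Sigma_H$ or $\log\det\Sigma_L$. For each $\gamma>0$, with probability at least $1-2e^{-u}$,*

$$|W-\mathbb EW|\le\gamma\mathcal J+C_\gamma u.$$

*Proof.* Let $B$ be a principal submatrix of $\Sigma$, and let $R=B^{-1}$. By block inversion, deleting index $i$ decreases $\log\det B$ by $-\log R_{ii}$, and decreases $J(B)$ by

$$R_{ii}-1-\log R_{ii}+\sum_{j\ne i}R_{ij}^2/R_{ii}\ \ge0 .$$

In particular, $J(B)\le J(\Sigma)$. We have $c\le R_{ii}\le\|R\|\le A$. Hence both kinds of increment are bounded, and by (5) their squares sum to at most $CJ(\Sigma)$.

Apply (4) with $W_i$ computed after deleting observation $i$. For $|\tau|\le c$, this gives

$$\operatorname{Ent}(e^{\tau W})\le C\tau^2\,\mathbb E[J(\Sigma)e^{\tau W}].\tag{6}$$

First take $W=J(\Sigma)$, and set $h(\tau)=\log\mathbb Ee^{\tau J(\Sigma)}$. Then (6) reads $(h/\tau)'\le Ch'$. Integrating gives $h(\tau)\le\tau\mathcal J/(1-C\tau)$ for small $\tau$ of either sign.

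For the other choices of $W$, fix a small $\tau_0>0$. The variational formula for entropy gives

$$\tau_0\,\mathbb E[J(\Sigma)e^{\tau W}]\le\operatorname{Ent}(e^{\tau W})+h(\tau_0)\,\mathbb Ee^{\tau W}.$$

Substituting in (6) yields $\operatorname{Ent}(e^{\tau W})\le C\tau^2\mathcal J\,\mathbb Ee^{\tau W}$ for small $|\tau|$, which we integrate in the same way.

In all cases, $\log\mathbb Ee^{\tau(W-\mathbb EW)}\le C\tau^2\mathcal J$ for $|\tau|\le c$. Chernoff's bound with $|\tau|=\min(c,\gamma/C)$ finishes the proof. ∎

The next lemma contains the role of the design. Let $G$ be the Gram matrix of $(t_L^2-t_H^2)k_\theta$ on arm $L$, and set

$$\Gamma=\log\det\Sigma_L-\log\det(\Sigma_L-G).$$

If $|t_H|\le|t_L|$, then $G\succeq0$ and $\Gamma\ge0$. The selected candidate minimizes

$$\ell(\eta)=\log\det\Sigma+y^\top Qy-|\varepsilon|^2.$$

**Lemma 2.** *If $|t_H|\le|t_L|$ and $p\ge1/2$, then with probability at least $1-Ce^{-u}$,*

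$$\ell(\eta)\ge c\mathcal J+\tfrac12\mu^\top Q\mu+p\Delta\,\mathbb E\Gamma-Cu .$$

*Proof.* The Gaussian tail bound gives $2\mu^\top Q\varepsilon\ge-\frac12\mu^\top Q\mu-Cu$. Together with (3) and (5), this shows that for any fixed $\gamma>0$,

$$\ell(\eta)\ge\log\det\Sigma+\operatorname{tr}((Q-I)D)+\tfrac12\mu^\top Q\mu-\gamma J(\Sigma)-C_\gamma u.\tag{7}$$

Let $S=\Sigma_H-\Sigma_{HL}\Sigma_L^{-1}\Sigma_{LH}$. The arm-$H$ block of $Q$ is $S^{-1}$, and $\det\Sigma=\det\Sigma_L\det S$. Using $\sigma_L^2+p\Delta=1$, we obtain

$$\begin{aligned}
\log\det\Sigma+\operatorname{tr}((Q-I)D)
&=\sigma_L^2J(\Sigma)+\Delta\{J(S)+p\log\det\Sigma_L-(1-p)\log\det S\}\\
&\ge\sigma_L^2J(\Sigma)+\Delta\{p\log\det\Sigma_L-(1-p)\log\det\Sigma_H\},
\end{aligned}\tag{8}$$

because $J(S)\ge0$ and $S\preceq\Sigma_H$.

Both $\Sigma_H$ and $\Sigma_L-G$ equal $sI$ plus a Gram matrix of the same kernel, $k_f+t_H^2k_\theta$. Let $F_m$ be the expected log determinant of such a matrix on $m$ independent feature vectors. The increment $F_{m+1}-F_m$ is the expected log conditional variance of one observation given $m$ others. It is nonincreasing in $m$, as in Han (1978).

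Therefore

$$F(w)=\sum_m\binom nmw^m(1-w)^{n-m}F_m$$

is concave on $[0,1]$, with $F(0)=0$. Since $1-p\le p$, it follows that $F(1-p)/(1-p)\ge F(p)/p$. By randomization,

$$\mathbb E\{p\log\det\Sigma_L-(1-p)\log\det\Sigma_H\}=p\,\mathbb E\Gamma+pF(1-p)-(1-p)F(p)\ge p\,\mathbb E\Gamma .$$

Combine (7) and (8), apply Lemma 1 to the three random terms, and take $\gamma$ small. ∎

Let $e_j^\theta$ be the eigenvalues of $k_\theta$ under the law of $X$. Define

$$N_2=\sum_j\min(ne_j,1)^2,\qquad N_1=\sum_j\min(ne_j^\theta,1).$$

**Lemma 3.** *For $n\ge2$, we have $N_2\le C\mathcal J$. If $|t_H|<|t_L|$, then also $N_1\le C(\mathcal J+\mathbb E\Gamma)$.*

*Proof.* With $\Phi(z)=\kappa(z,\cdot)$, the posterior covariance after $m$ observations is

$$\kappa_m(z,z')=\Big\langle\Phi(z),\Big(I+s^{-1}\sum_{i\le m}\Phi(Z_i)\otimes\Phi(Z_i)\Big)^{-1}\Phi(z')\Big\rangle_{\mathbb H}.$$

Inversion is operator convex. Hence $\mathbb E\kappa_m$, as an operator on $L_2(P)$, dominates an operator with eigenvalues $e_j/(1+me_j/s)$. This is the bound of Opper and Vivarelli (1999).

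Compute $\kappa_{n-2}$ from $Z_3,\dots,Z_n$. The leading $2\times2$ block of $Q$ is the inverse of the model's conditional covariance of $(Y_1,Y_2)$ given the other outcomes. That covariance has determinant at most $C$ and off-diagonal entry $\kappa_{n-2}(Z_1,Z_2)$. By (5) and Jensen's inequality,

$$C\mathcal J\ge n(n-1)\,\mathbb EQ_{12}^2\ge cn^2\,\mathbb E\|\kappa_{n-2}\|_{HS}^2\ge cn^2\sum_j\Big(\frac{e_j}{1+ne_j/s}\Big)^2\ge cN_2 .$$

For the second claim, put $G'=G(I+G)^{-1}$. Then $G'\preceq G$ and $\|G'\|_F^2\le\operatorname{tr}G'$, so

$$\Gamma\ge\operatorname{tr}(\Sigma_L^{-1}G)\ge\operatorname{tr}(\Sigma_L^{-1}G')\ge\tfrac12\operatorname{tr}G'-\tfrac12\|\Sigma_L^{-1}-I\|_F^2\ge\tfrac12\operatorname{tr}G'-CJ(\Sigma).$$

Padded with zeros, $G$ is the full-sample Gram matrix of $(t_L^2-t_H^2)k_\theta(x,x')\mathbf 1\{t=t'=t_L\}$. The eigenvalues of this kernel are a fixed positive multiple of the $e_j^\theta$. Moreover, $G'_{ii}=v_i/(1+v_i)$, where $v_i\le C$ is the leave-one-out posterior variance for this kernel under unit noise. The Opper–Vivarelli bound thus gives $\mathbb E\operatorname{tr}G'\ge cN_1$. ∎

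**Lemma 4.** *For any design, with probability at least $1-Ce^{-u}$,*

$$n\operatorname{err}(\hat\theta_\eta-\theta_0)^2\le C(\mu^\top Q\mu+N_2+u),\tag{9}$$

$$n\big(\mathbb E_\eta[\operatorname{err}(\theta-\hat\theta_\eta)\mid\mathcal D_n]\big)^2\le C(N_1+u).\tag{10}$$

*Proof.* The ball $\{\|g\|_{\mathbb H}^2\le m\}$ has Rademacher complexity at most $C\sqrt{m/n}$. Apply symmetrization, contraction and McDiarmid's inequality to the truncated loss, with failure probability $e^{-u-m}$, and sum over integers $m\ge1$. With probability at least $1-Ce^{-u}$, we get

$$n\operatorname{err}(g-g_0)^2\le C(\|g\|_{\mathbb H}^2+|g-g_0|^2+u)\quad\text{for all }g\in\mathbb H,\ g_0\in\{0,\mu_0\}.\tag{11}$$

If $g(x,t)=t\vartheta(x)+h(x)$, subtracting its values on the two arms shows that $\operatorname{err}(\vartheta)\le C\operatorname{err}(g)$. For (9), it is therefore enough to bound the error of the fitted regression function. This function is $g_\mu+g_\varepsilon$, where $g_v$ denotes the minimizer in (1). By (1) and (11),

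$$n\operatorname{err}(g_\mu-\mu_0)^2\le C(\mu^\top Q\mu+u).$$

For $g_\varepsilon$ we split the spectrum, as in Bartlett et al. (2020). Remove from the Mercer expansion $\kappa=\sum_je_j\varphi_j\otimes\varphi_j$ the $r\le N_2$ terms with $e_j>1/n$. Let $\tilde K$ be the remaining Gram matrix, and put $\tilde Q=(sI+\tilde K)^{-1}$. Let $\tilde g$ minimize (1), with $v=\varepsilon$, over the corresponding subspace of $\mathbb H$. Since the objective is quadratic,

$$\|g_\varepsilon-\tilde g\|_{\mathbb H}^2+|g_\varepsilon-\tilde g|^2/s=\varepsilon^\top(\tilde Q-Q)\varepsilon .$$

The matrix $\tilde Q-Q$ is positive semidefinite, with rank at most $r$ and norm at most $A$. By (3) and (11), $n\operatorname{err}(g_\varepsilon-\tilde g)^2\le C(N_2+u)$.

Next, $n\|\tilde g\|_{L_2(P)}^2=\varepsilon^\top\tilde QM\tilde Q\varepsilon$, where $M$ is the Gram matrix of $\sum_{j>r}ne_j^2\varphi_j\otimes\varphi_j$. We have $M\preceq\tilde K$, so $\|\tilde QM\tilde Q\|\le A$. The diagonal entries of $M$ are independent, bounded and nonnegative, and $\mathbb E\operatorname{tr}M\le N_2$. Chernoff's bound gives $\operatorname{tr}M\le C(N_2+u)$. Now (3) gives $n\|\tilde g\|_{L_2(P)}^2\le C(N_2+u)$, which proves (9).

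For (10), the RKHS of the posterior covariance of $\theta$ has squared norm

$$\|\vartheta\|_*^2=\min_h\{\|\vartheta\|_{k_\theta}^2+\|h\|_{k_f}^2+|T\vartheta+h|^2/s\}.$$

By (11), $n\operatorname{err}(\vartheta)^2\le C(\|\vartheta\|_*^2+u)$. Split the Karhunen–Loève expansion of $\theta-\hat\theta_\eta$ after $\#\{j:e_j^\theta>1/n\}\le N_1$ terms. The first part has expected squared $\|\cdot\|_*$-norm at most $N_1$. The posterior eigenvalues are at most the $e_j^\theta$, so the second part has expected squared $L_2$-norm at most $N_1/n$. This proves (10). ∎

**Completion of the proof.** Take the candidate $\eta_*$ and the function $g$ that attain the minimum in $\delta_n^2$. By (1),

$$\ell(\eta_*)\le\{n\log s+(s^{-1}-1)|\varepsilon|^2\}+\log\det(I+K/s)+\|g\|_{\mathbb H}^2+\frac{|\mu-g|^2+2\varepsilon^\top(\mu-g)}{s}.$$

Since $|\varepsilon|^2=n+O_P(\sqrt n)$, the term in braces is $O_P(n(s-1)^2+1)$. Using (2) and the Markov and Chebyshev inequalities for the other terms, we find that the right side is $O_P(n\delta_n^2)$.

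Apply Lemmas 2 and 4 to all candidates, with $u=\log|\Omega_n|+u_0$. The total failure probability is at most $Ce^{-u_0}$. Since $\ell(\hat\eta)\le\ell(\eta_*)$, Lemma 2 gives

$$\big(\mathcal J+\mu^\top Q\mu+\Delta\,\mathbb E\Gamma\big)\big|_{\eta=\hat\eta}=O_P(n\delta_n^2).$$

Lemma 3 and (9) prove the first assertion. If $\Delta>0$ and $|t_H|<|t_L|$, then Lemma 3 and (10) prove the second. ∎

## Appendix C: Proof of Theorem 2

Write $\mathcal L(\eta)=n^{-1}(\log\det\Sigma+y^\top Qy)$. Let $\eta_0$ consist of $s=\bar\sigma^2$ and two fixed RBF kernels. Any two-element dictionary containing $\eta_0$ is adequate.

First suppose that $\theta_0=f_0=0$. For $\eta_0$, (2) gives

$$0\le\operatorname{tr}(I-sQ)\le\log\det(I+K/s)=o_P(n).$$

Hence $\mathcal L(\eta_0)\to\log\bar\sigma^2+1$ in probability.

In each case below, we construct $\eta_1$ with $\mathcal L(\eta_1)\le\log\bar\sigma^2+1-c+o_P(1)$. Since $\|Q\|\le A$, changing $\theta_0$ to a constant $b\in(0,1)$ changes either criterion by at most $Cb+o_P(1)$. For small $b$, the candidate $\eta_1$ is thus selected with probability tending to one.

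**Case (a).** Take $k_f=0$ and $k_\theta(x,x')=a\exp(-\lambda^2|x-x'|^2)$, with $\lambda^d=n^3$. Set $s=\bar\sigma^2-a\,\mathbb ET^2$.

With probability tending to one, all sample points are at least $n^{-5/(2d)}$ apart. The off-diagonal entries of $\Sigma$ are then $O(\exp(-n^{1/d}))$. Consequently,

$$\mathcal L(\eta_1)\to\mathbb E\Big[\log(s+aT^2)+\frac{\sigma_T^2}{s+aT^2}\Big],$$

where $\sigma_T^2$ is the variance in the assigned arm. At $a=0$, the limit equals $\log\bar\sigma^2+1$ and has derivative $-\operatorname{Cov}(T^2,\sigma_T^2)/\bar\sigma^4<0$. A small fixed $a>0$ therefore works.

Finally, $\|\hat\theta_{\eta_1}\|_{L_1}\le C\lambda^{-d}\sqrt n\,|y|\to0$ in probability, so the error tends to $b$.

**Case (b).** By scaling, take $\sigma_H=1$ in the likelihood comparison. Let $r=\lfloor n/2\rfloor$. Choose continuous functions $\psi_1,\dots,\psi_r$, bounded by one, that equal the first $r$ Rademacher functions of $x_1$ outside a common set of measure $n^{-2}$. Take

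$$s=\sigma_L^2,\qquad k_\theta=k_f=r^{-1}\sum_j\psi_j\otimes\psi_j .$$

With probability tending to one, the matrix $(\psi_j(X_i))$ agrees with a matrix of independent signs. Let $\Psi$ be its arm-$H$ block divided by $\sqrt r$. Its aspect ratio tends to $2p<1$. By Bai and Yin (1993), the smallest eigenvalue of $\Psi\Psi^\top$ tends to $(1-\sqrt{2p})^2>0$.

Under the prior, each arm's regression function has a Gaussian coefficient vector in the features $\psi_j/\sqrt r$. Given the vector for arm $L$, the vector for arm $H$ has covariance $\omega I$, where $\omega=(t_H-t_L)^2/(1+t_L^2)>0$. Conditioning only on the outcomes of arm $L$ leaves at least this much variance. Hence the Schur complement $S$ in (8) satisfies $S\succeq\omega\Psi\Psi^\top$, and

$$\operatorname{tr}(QD)\le\operatorname{tr}S^{-1}+n\sigma_L^2/s\le Cn .$$

If arm $L$ has $n_L$ units, then at least $n_L-r$ eigenvalues of $\Sigma_L$ equal $s$. Since $\operatorname{tr}\Sigma\le Cn$,

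$$\log\det\Sigma\le\log\det\Sigma_H+\log\det\Sigma_L\le(n_L-r)\log s+Cn .$$

Neither constant depends on $\sigma_L\le1$. By (3),

$$\mathcal L(\eta_1)\le(\tfrac12-p)\log\sigma_L^2+C+o_P(1).$$

For small $\sigma_L$, this is strictly below $\log p+1\le\log\bar\sigma^2+1$.

The estimate $\hat\theta_{\eta_1}$ is a linear combination of the $\psi_j$. By the symmetry of Rademacher sums, it is nonpositive on a set of measure at least $1/2-n^{-2}$. Its error is therefore at least $b(1/2-n^{-2})$. ∎

## Appendix D: Proof of Theorem 3

Let $q_0$ be the true density of $y$ given the $Z_i$. For a set $\mathcal U$ of effect functions, let $m_\eta(\mathcal U)$ be the likelihood integrated against the prior over $\{\theta\in\mathcal U\}$. Write $m_\eta$ for the full marginal likelihood. Fix $\gamma>0$ with

$$4\gamma<\mathcal I-\mathbb E\theta_0^2/(2V).$$

**Step 1: Evidence near the truth.** Let $w(t,v)$ be the ratio of the noise density in arm $t$ to the marginal noise density, both evaluated at $v$ clipped to $[-M,M]$. This function is bounded above and away from zero, and it is Lipschitz in $v$. Also, $\mathbb Ew(T,v)=1$ for every $v$.

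By dominated convergence, we can fix $M$ so that $\mathbb E\log w(T,\varepsilon)>\mathcal I-\gamma$. The event

$$\mathcal E=\Big\{\sum_i\log w\big(T_i,Y_i-\mu_0(Z_i)\big)\ge n(\mathcal I-\gamma)\Big\}$$

then has true probability tending to one.

Under the working model with any fixed $(\theta,f,s)$, the residual $Y-\mu_0(Z)$ equals $(\theta-\theta_0)(X)T$ plus a variable independent of $T$. The expectation of $w$ is therefore at most $1+C\operatorname{err}(\theta-\theta_0)$.

Set $\epsilon_0=\gamma/C$ and $\mathcal U=\{\operatorname{err}(\theta-\theta_0)\le\epsilon_0\}$. For $\theta\in\mathcal U$, Markov's inequality shows that $\mathcal E$ has model probability at most $e^{-n(\mathcal I-2\gamma)}$. By Fubini's theorem, the same bound holds for $\mathbb E[\mathbf 1_{\mathcal E}m_\eta(\mathcal U)/q_0]$. Markov's inequality and a union bound give, with probability tending to one,

$$\max_\eta m_\eta(\mathcal U)/q_0\le e^{-n(\mathcal I-3\gamma)}.\tag{12}$$

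**Step 2: Evidence of the candidate in (G).** Given $f$, integrating out $\theta$ leaves covariance $D_n+B$. Here $D_n$ is diagonal, $\|D_n-D\|\to0$, and $B$ has zero diagonal. Hadamard's inequality gives $\det(D_n+B)\le\det D_n$.

Put $f_1=f_0+\theta_0\sigma_L^2/((1-p)V)$, $v=y-f_1$ and $z=D_n^{-1}v$. Then

$$v^\top(D_n+B)^{-1}v=v^\top D_n^{-1}v-z^\top Bz+(Bz)^\top(D_n+B)^{-1}Bz .$$

For $i\ne j$, we have $|B_{ij}|\le A$ and $\mathbb E[|B_{ij}|\mid X_i]\le C\lambda^{-d}$. The $z_i$ have bounded second moments given the design. The last two terms thus have expected absolute value at most

$$Cn(n\lambda^{-d}+n^2\lambda^{-2d})=o(n).$$

Direct calculation gives $\mathbb E[(\mu_0-f_1)^2/\sigma_T^2]=\mathbb E\theta_0^2/V$. The log likelihood ratio against $q_0$ at $f=f_1$ is therefore at least $-n\,\mathbb E\theta_0^2/(2V)-o_P(n)$.

On a sufficiently small sup-norm ball around $f_1$, this ratio changes by at most $n\gamma/2$, with probability tending to one. The ball has fixed positive prior mass, because RBF and Matérn priors have full support in $C([0,1]^d)$. Hence

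$$m_{\hat\eta}/q_0\ge\exp\{-n(\mathbb E\theta_0^2/(2V)+\gamma)\}$$

with probability tending to one. Dividing (12) by this bound proves the first assertion.

**Step 3: The posterior mean when $\lambda^d\le\zeta n$.** Here $\lambda$ is the selected value and $\zeta>0$ is a small constant. Approximate a prior draw by its values at the centers of $m\asymp\sqrt\zeta\,n$ congruent cubes. The optimality of the Karhunen–Loève expansion gives

$$\frac{N_1}{n}\le\frac mn+\sum_{j>m}e_j^\theta\le C\sqrt\zeta+2A\sup_{|x|\le C\zeta^{1/(2d)}}(1-k(x)).$$

Apply (10) to all candidates with $u=\log|\Omega_n|+\sqrt n$. For a small fixed $\zeta$, the posterior expectation of $\operatorname{err}(\theta-\hat\theta)$ is then at most $\epsilon_0/4$. If $\operatorname{err}(\hat\theta-\theta_0)\le\epsilon_0/2$, the set $\mathcal U$ would have posterior mass at least $1/2$. This contradicts the first assertion.

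**Step 4: The posterior mean when $\lambda^d>\zeta n$.** Write $g_\lambda=\lambda^dg(\lambda\,\cdot)$. With probability tending to one, $|y|^2\le Cn$, and then

$$\hat\theta=\sum_i\alpha_ik_\lambda(\cdot-X_i),\qquad\sum_i|\alpha_i|\le A\lambda^{-d}\sqrt n\,|Qy|\le C_1 .$$

Since $\theta_0\not\equiv0$, there is a closed cube $R\subset(0,1)^d$ on which $|\theta_0|\ge b>0$. Remove the balls of radius $\rho/\lambda$ around the $X_i$. For a small fixed $\rho$, the remainder $R'$ has volume at least $|R|/2$.

The Fourier transform $\hat k$ is smooth and positive. Define $\psi$ by $\hat\psi(\xi)=\chi(h\xi)\hat k(0)/\hat k(\xi)$, where $\chi$ is smooth, even and compactly supported, with $\chi(0)=1$. Then $\psi\in L_1$ and $\int\psi=1$. For a small fixed $h$,

$$\int_{|x|>\rho}|\psi*k|\le\frac{b|R|}{4C_1},\qquad\text{and hence}\qquad\int_{R'}|\psi_\lambda*\hat\theta|\le\frac{b|R|}4 .$$

On the other hand, $\int_{R'}|\theta_0|\ge b|R|/2$. It follows that

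$$\frac{b|R|}4\le\int_R|\psi_\lambda*\hat\theta-\theta_0|\le\|\psi\|_1\,\|\hat\theta-\theta_0\|_{L_1([0,1]^d)}+o(1).$$

The last step uses that $\psi_\lambda$ is an approximate identity. The contribution from outside $[0,1]^d$ vanishes because $R$ is interior and $\|\hat\theta\|_{L_1(\mathbb R^d)}\le C$.

The $L_1$ error is thus bounded away from zero. Finally, the spectral formula for the RKHS norm gives

$$\|\hat\theta\|_{L_2}^2\le A\lambda^{-d}\|k\|_1\,y^\top Qy\le C.$$

For $M\ge1$, we have $|g|\le M\min(|g|,1)+g^2/M$. Applying this to $g=\hat\theta-\theta_0$ with $M$ large, and using (F), shows that $\operatorname{err}(\hat\theta-\theta_0)$ is bounded away from zero as well. ∎
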